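# THE SOLVER CANNOT LEAVE THE LOOP: NEARLY TIGHT SOLVER-CALL BOUNDS FOR DECISION-FOCUSED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Solver-free methods for decision-focused learning train without an optimization solver and call it once per decision. We show that, for hard integer programs, no such method can match training with the solver in the loop, whatever its loss, architecture or relaxation. We study noiseless problems in which a linear model with $p$ parameters makes optimal decisions with a margin. On these problems, SPO+ reaches regret $O(p/Q)$ with $Q$ solver calls. Unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, every polynomial-time solver-free learner has constant regret on some such facility-location problem, even when it is given the optimal decision for every training example. Under a nondeterministic, nonuniform exponential-time hypothesis, every polynomial-time learner with $Q$ training calls has worst-case regret at least $\min\{1,p/Q\}/\operatorname{polylog}d$, where $d$ is the number of decision variables. The number of calls made by SPO+ is then optimal up to polylogarithmic factors. Both results follow from an unconditional reduction that turns a learner using too few calls into short certificates of optimality.

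## 1 INTRODUCTION

Integer programs are used to locate facilities, route vehicles and schedule production, often with costs that must be predicted from data. Decision-focused learning (DFL) fits the predictor to the quality of the resulting decisions (Elmachtoub & Grigas, 2022; Mandi et al., 2024). Its main advantage arises under misspecification, when a model can make good decisions without describing the costs accurately. With a well-specified model, regression is already hard to beat (Hu et al., 2022).

Standard DFL methods pay for this advantage with a solver call in every gradient evaluation. Solution caches and learned losses reduce the number of calls (Mulamba et al., 2021; Shah et al., 2022), and recent methods remove them from the training loop (Berden et al., 2025; Wan & Liu, 2026). Central Path SPO (CP-SPO; Anonymous, 2027) learns an interior point of a polytope, converts it into a cost vector, and makes one solver call at inference. Its authors apply it heuristically to integer programs through their LP relaxations, and leave guarantees for that case open.

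The guarantees for CP-SPO and for the WISE loss of Wan & Liu (2026) rest on recovering the conditional mean cost or its direction. They do not address the misspecified setting that motivates DFL. This raises a basic question: *can the solver call at inference substitute for the solver calls in training?*

Existing hardness results do not answer it. Kulesza & Pereira (2007) show that particular algorithms fail with approximate inference. Sontag et al. (2010) study the intractability of fitting a structured model, and avoid it under distributional assumptions. Schapire (1990) rules out learning hard-to-evaluate functions with efficiently evaluable hypotheses. A method such as CP-SPO escapes these results. It need not fit any prescribed model, and its predictions pass through an NP oracle. It could even encode part of the training problem in the cost vector that it sends to that oracle.

The relevant tools come from instance compression, which asks whether many hard instances can be condensed into one. Fortnow & Santhanam (2011) and Dell & van Melkebeek (2014) prove lower bounds for compressing their disjunction, the latter for interactive protocols. Drucker (2015) treats a single message with two-sided error; see also Dell (2014). These bounds concern worst-case inputs. A learning lower bound must handle independent samples, two-sided error and adaptive calls together.

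**Our contribution.** To our knowledge, we give the first lower bound on solver calls in DFL that covers all efficient learners with full knowledge of the feasible set and a solver at inference.

- In Section 3, we bound regret from below in terms of the numbers of training and inference calls and the difficulty of certifying optimality.
- In Section 4, we rule out solver-free DFL for facility location and show that SPO+ is nearly optimal in solver calls, under the two assumptions in the abstract. We also give an unconditional consequence for arbitrary binary programs.
- In Section 5, we describe what this implies for existing methods.

## 2 PROBLEM FORMULATION AND NOTATION

Fix a feasible set $\mathcal Z\subseteq\{0,1\}^d$. The solver returns $z^\star(c)$, the lexicographically first minimizer of $c^\top z$ over $\mathcal Z$. We call $z_1$ the *side* of a decision $z$.

A single uncertain coefficient will suffice. A context $X=(a,\xi)$ consists of nominal costs $a\in\mathbb R^d$ and features $\xi\in\mathbb R^p$ with $\|\xi\|\le1$. The true cost is $C=a-Ye_1$, where $Y\in\{-1,1\}$. A training example is a triple $(X,C,Z^\star)$, where $Z^\star$ is some optimal decision for $C$. The regret of a learned policy $\widehat z$ is

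$$\mathcal E=\mathbb E\big[C^\top(\widehat z(X)-Z^\star)\big]. \tag{1}$$

The expectation covers a fresh example, $n\ge2$ independent training examples, and the learner's randomness.

The reference model is linear in the context:

$$\hat c_w(X)=a-(w^\top\xi)e_1. \tag{2}$$

We call the law of the examples *separable* if some $w$ with $\|w\|^2\le100p$ satisfies, almost surely,

$$(2\hat c_w(X)-C)^\top(z-Z^\star)\ge|z_1-Z_1^\star|\qquad\text{for all }z\in\mathcal Z. \tag{3}$$

This says that $\hat c_w$ has zero SPO+ loss with a margin. Its decisions are therefore optimal, and Equation (1) agrees with regret relative to the conditional mean cost. The model may still predict $C$ poorly.

## 3 A LOWER BOUND ON SOLVER CALLS VIA OPTIMALITY CERTIFICATES

### 3.1 The framework

A *learner* is a randomized Boolean circuit of size $T$ that maps a training set and a test context to a decision in $\mathcal Z$. It may contain oracle gates, each computing an arbitrary fixed function of a $b$-bit query. A solver call is one such gate. The circuit may depend arbitrarily on $\mathcal Z$, so preprocessing of the feasible set is free. The learner need not use the model (2).

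**Training and inference.** The learner has $Q\ge0$ oracle gates whose queries do not depend on the test context, and $q\ge1$ further gates. We call it *solver-free* if $Q=0$ and $q=1$. Any polynomial-time work, including solving relaxations and training networks, is ordinary computation.

**Hard instances.** Let $\mathsf{Yes},\mathsf{No}\subseteq\{0,1\}^s$ be disjoint nonempty sets. Their *certificate complexity* $M$ is the least size of a nondeterministic circuit that accepts all of $\mathsf{No}$ and rejects all of $\mathsf{Yes}$.

A *switch encoding* assigns to each pair $\phi=(\phi_0,\phi_1)$ of instances in $\mathsf{Yes}\cup\mathsf{No}$ a vector $a(\phi)\in\mathbb Z^d$ and an integer $t(\phi)$. For each $\sigma\in\{0,1\}$, we require

$$\min_{z\in\mathcal Z:\ z_1=\sigma}a(\phi)^\top z\ \ge\ t(\phi),\qquad\text{with equality if and only if }\phi_\sigma\in\mathsf{Yes}. \tag{4}$$

When equality holds, we call side $\sigma$ *available*. The encoding has size $L$ if, for each fixed $\sigma$ and $\phi_\sigma\in\mathsf{Yes}$, a circuit of size $L$ maps $\phi_{1-\sigma}$ to $a(\phi)$ and to a minimizer on side $\sigma$.

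**Hard data.** Lemma B.1 provides distributions $D_1$ on $\mathsf{Yes}$ and $D_0$ on $\mathsf{No}$. Write $D_\theta=\theta D_1+(1-\theta)D_0$. Fix $\varepsilon\in(0,1/2]$ and a power of four $\ell\le p$, and choose $r=\lfloor p/\ell\rfloor$ disjoint blocks of $\ell$ feature coordinates. Set

$$B=\lceil22\sqrt p\,\rceil,\qquad\psi(u)=\min\{1,\max\{0,u-1\}\}.$$

For $w\in\mathbb R^p$, the law $\mathbb P_w$ generates an example as follows.

1. Choose a block uniformly. Give $\xi$ independent uniform entries $\pm\ell^{-1/2}$ in that block and zeros elsewhere.
2. Independently choose a uniform side $\sigma$, and put $Y=2\sigma-1$.
3. Independently draw $\phi_\sigma\sim D_1$ and $\phi_{1-\sigma}\sim D_\theta$, where $\theta=\varepsilon\,\psi(Yw^\top\xi)$.
4. Put $X=(Ba(\phi),\xi)$ and $C=Ba(\phi)-Ye_1$. Let $Z^\star$ be the encoding's minimizer on side $\sigma$.

The uncertain coefficient $Y$ is independent of $\xi$. It matters only when both sides are available, and in that case it equals the sign of $w^\top\xi$. All information about $w$ therefore lies in whether the side that was *not* chosen was available. SPO+ finds this out through its solver call.

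### 3.2 Theoretical guarantees

The upper bound is a standard perceptron argument (cf. Collins, 2002).

**Proposition 1** (Solver in the loop)**.** *On every separable law, one pass of stochastic subgradient descent on SPO+, using $Q\ge1$ examples, $Q$ training calls and one inference call, achieves $\mathcal E\le100p/Q$.*

Ignoring the data and deploying $z^\star(a)$ has regret at most $1$. Regret $O(\min\{1,p/Q\})$ is therefore achievable, where $p/0=\infty$. Our main result is a converse.

**Theorem 2** (Solver-call lower bound)**.** *There are absolute constants $c_0,c_1>0$ with the following property. Suppose $\mathcal Z$ has a switch encoding with parameters $s,L,M$, and consider any learner with $\max\{T,L,s\}\le M^{c_0}$. Put*

$$\kappa=\max\{1,\ b/\log_2M\}.$$

*For every $\ell\in[1,p]$, there is a separable law, in which $C$ is a deterministic function of $X$, such that*

$$\mathcal E\ \ge\ c_1\min\left\{1,\ \frac{\max\{1,\sqrt{\ell/\ln(2n)}\}}{\kappa\,(q+Q\ell/p)}\right\}. \tag{5}$$

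Taking $\ell=1$ and $\ell=\kappa^2q^2\ln(2n)$ gives two useful cases.

**Corollary 3.** *Under the assumptions of Theorem 2, the worst-case regret over noiseless separable laws satisfies*

$$\mathcal E\ge\frac{c_1}{2\kappa}\min\{1,p/Q\}\qquad\text{if }q=1, \tag{6}$$

$$\mathcal E\ge c_1/2\qquad\text{if }p\ge\kappa^2q(q+Q)\ln(2n). \tag{7}$$

The right side of Equation (6) does not involve $n$, so additional examples cannot replace solver calls. Some dependence on $b$ is necessary, since an unlimited query could hand the entire training set to the oracle.

The proof shows that a $b$-bit call can be sensitive to the availability of only $O(\kappa)$ examples. We hide each example's instance in a pool of independent decoys. A short transcript of oracle queries can identify the true member of only a few pools. If availability also influenced the learner on an example that the transcript does not identify, approximate counting would produce short certificates for $\mathsf{No}$. Appendix B gives the details.

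## 4 SPECIFIC INTEGER PROGRAMS

### 4.1 Facility location

Let $\mathsf{Yes}$ be the $s$-bit encodings of satisfiable 3-CNF formulas on variables indexed by $[s]$, and let $\mathsf{No}$ be its complement. Let $U_s$ be a circuit of fan-in two that takes $(\sigma,\phi_0,\phi_1,u)$ and accepts exactly when the assignment $u$ satisfies $\phi_\sigma$. A multitape machine can check this in quasilinear time by sorting. Hence $U_s$ can be built with $W=s\operatorname{polylog}s$ nodes, counting inputs and gates (Pippenger & Fischer, 1979).

Create two facilities $(v,0)$ and $(v,1)$ for each node $v$, and a customer that only these two can serve. Express the correctness of each gate by a constant number of clauses with at most three literals. For each clause, create a customer that only the facilities of its literals can serve.

The set $\mathcal Z_s$ consists of the binary opening and assignment vectors that assign every customer to one open, eligible facility. It has $d=\Theta(W)$ variables. Let $z_1$ be the opening variable of the facility that represents $\sigma=1$.

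Define $a(\phi)$ as follows. Assignments are free. A facility costs $2$ if it contradicts a bit of $(\phi_0,\phi_1)$ or represents rejection at the output. Every other facility costs $1$.

Every feasible decision opens at least one facility per node, so it costs at least $W$. Equality holds exactly when its open facilities describe an accepting computation on an input $(z_1,\phi_0,\phi_1,u)$. This proves Equation (4) with $t=W$. Given a fixed satisfying assignment of $\phi_\sigma$, evaluating $U_s$ produces a minimizer, so $L=O(W)$.

### 4.2 Two copies of an arbitrary program

For any nonempty $\mathcal V\subseteq\{0,1\}^m$, consider

$$\mathcal Z=\{(0,v,0):v\in\mathcal V\}\cup\{(1,0,v):v\in\mathcal V\}. \tag{8}$$

A decision selects one of two sites and an operating plan for it.

Fix an integer $G\ge1$. An instance is a pair $(g,k)$, with $g\in\mathbb Z^m$, $\|g\|_\infty\le G$, and an integer $|k|\le Gm$. It belongs to $\mathsf{Yes}$ if $\min_{v\in\mathcal V}g^\top v=k$, and to $\mathsf{No}$ if the minimum exceeds $k$. Then $a(\phi)=(k_0-k_1,g_0,g_1)$ and $t(\phi)=k_0$ form a switch encoding with $s,L\le\operatorname{poly}(m,\log G)$.

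### 4.3 Guarantees for these programs

A complexity assumption is unavoidable, because an efficient learner could simulate the solver if $\mathsf P=\mathsf{NP}$. Our first assumption is $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$, which holds unless the polynomial hierarchy collapses. Our second is a nondeterministic, nonuniform version of the exponential-time hypothesis (cf. Impagliazzo & Paturi, 2001; Carmosino et al., 2016).

**Hypothesis E.** For some $\delta>0$ and infinitely many $s$, nondeterministic circuits for the unsatisfiability of $s$-bit 3-CNF formulas need size at least $2^{\delta s/\log s}$.

The factor $\log s$ accounts for the bits needed to write a clause.

**Theorem 4** (Facility location)**.** *Consider any family of polynomial-size learners for $\mathcal Z_s$ that call $z^\star$ at most $Q$ times in training and once at inference.*

*(a) Assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$ and $p\ge d^9(Q+1)$. For infinitely many $s$, some noiseless separable law gives $\mathcal E\ge c_1/2$. Queries may have arbitrary precision. If they have $\operatorname{polylog}d$ bits per entry, then $p\ge d^3(Q+1)$ suffices.*

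*(b) Assume Hypothesis E, and let queries have $\operatorname{polylog}d$ bits per entry. For infinitely many $s$, some noiseless separable law gives*

$$\mathcal E\ \ge\ \frac{\min\{1,p/Q\}}{\operatorname{polylog}d}. \tag{9}$$

*For a sufficiently large polylogarithm, $p\ge(Q+1)\operatorname{polylog}d$ gives $\mathcal E\ge c_1/2$.*

The hard examples have $O(\log d)$ bits per entry, and on such data so do the queries of SPO+. Proposition 1 and part (b) therefore match. Reaching regret $\eta\le1/\operatorname{polylog}d$ takes $p/\eta$ training calls, up to polylogarithmic factors, whenever $p/\eta$ is polynomial in $d$.

For general programs, the reduction has an unconditional form.

**Corollary 5** (Solver-free learning yields certificates)**.** *Suppose a solver-free learner of size $T$ for the set (8), with $p\ge b^2\ln(2n)$ features, has regret below $c_1/2$ on every separable law. Then a nondeterministic circuit of size $\operatorname{poly}(T,G)$ accepts exactly those instances $(g,k)$ with $\min_{v\in\mathcal V}g^\top v>k$.*

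For linear programs, duality supplies such certificates. It also lets one write SPO+ training of a linear model as a single LP, with no inner solver (Elmachtoub & Grigas, 2022). Corollary 5 shows that some substitute for duality is necessary.

## 5 CONSEQUENCES FOR EXISTING METHODS

Table 1 applies Theorem 4(b) to polynomial-time implementations of existing approaches. Optimal decisions for the observed costs are free. Solves used to compute validation regret count towards $Q$.

Table 1: Worst-case regret on separable facility-location problems under Hypothesis E, with $p\ge\operatorname{polylog}d$. Tildes hide polylogarithmic factors in $d$.

| Method | Training calls | Regret |
|---|---|---|
| Least squares, WISE, CP-SPO on a relaxation | $0$ | $\Omega(1)$ |
| Losses built from observed optima and their neighbors in a relaxation | $0$ | $\Omega(1)$ |
| Solution caches, learned losses | $Q$ | $\widetilde\Omega(\min\{1,p/Q\})$ |
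| One-pass SPO+ | $Q\ge p$ | $\widetilde\Theta(p/Q)$ |

No choice of regularizer or efficiently computable interior projection changes the first row. This is compatible with the Fisher consistency of CP-SPO. Its exact conditional minimizer makes optimal decisions on our laws, but an efficient learner cannot find it. Indeed, when $p$ greatly exceeds the threshold in Equation (7), a solver-free learner's regret, averaged over $w$, is at least $1-o(1)$ times that of ignoring the data (Appendix B.4).

## 6 CONCLUSION

For hard integer programs, a solver at inference cannot replace a solver in training. Learning under misspecification requires knowing which examples were close decisions, and efficient learners cannot obtain this information much faster than by solving the examples one at a time.

These are worst-case results. The hard distributions come from a minimax argument, and regret is measured in units of the uncertain coefficient, not relative to total cost. The results do not preclude good benchmark performance, and they impose no obstruction for explicit linear programs. The tight rates with many inference calls, or without separability, remain open.

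## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendix A states the conventions and two external results, and Appendix B contains the proofs.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been independently verified.

## A MATHEMATICAL SETTING

Circuit size counts inputs, random bits, gates and wires. In particular, $n,p,d\le T$. Inputs are fixed-point binary numbers, long enough to represent the examples of Section 3.1 exactly. A nondeterministic circuit accepts an input if some setting of its witness bits makes it output $1$. Mutual information $I$ is measured in bits.

We use two published results.

**Fact A.1** (Lower bounds on counts)**.** *Let $H$ be a randomized circuit of size $R$, without oracle gates, that accepts the input $\phi$ with probability $\alpha(\phi)$. For every $u>0$ and $\gamma\in(0,1)$, some nondeterministic circuit of size $\operatorname{poly}(R,1/\gamma)$ accepts all $\phi$ with $\alpha(\phi)\ge u$ and rejects all $\phi$ with $\alpha(\phi)\le(1-\gamma)u$.*

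This is the protocol of Goldwasser & Sipser (1986), with relative accuracy $\gamma$ as in Bogdanov & Trevisan (2006). To obtain a circuit on $s$-bit inputs, reduce the error below $2^{-s}$ and fix the public coins. The size bound does not depend on $u$, which may be exponentially small.

**Fact A.2** (Frank & Tardos, 1987)**.** *Given $c\in\mathbb Q^d$, one can compute in polynomial time an integer vector $\bar c$ with $O(d^3)$ bits per entry such that $\operatorname{sign}(\bar c^\top v)=\operatorname{sign}(c^\top v)$ for all $v\in\{-1,0,1\}^d$.*

Thus $z^\star(\bar c)=z^\star(c)$. With polynomial overhead, every solver query can be shortened to $b=O(d^4)$ bits.

## B THEORETICAL RESULTS AND PROOFS

### B.1 Proof of Proposition 1

The SPO+ loss on example $i$ is the convex function

$$\mathcal L_i(v)=\max_{z\in\mathcal Z}\,(C_i-2\hat c_v(X_i))^\top(z-Z_i^\star).$$

Substituting $z=z^\star(\hat c_v(X_i))$ shows that it upper-bounds the regret of $\hat c_v$ on that example.

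Start from $w_1=0$. At step $i$, compute

$$z^{(i)}=z^\star(2\hat c_{w_i}(X_i)-C_i),\qquad\delta_i=z^{(i)}_1-Z^\star_{i,1},\qquad w_{i+1}=w_i-\delta_i\xi_i.$$

This is a subgradient step of size $1/2$. For a separating vector $w$, Equation (3) at $z^{(i)}$ gives

$$2\delta_i\xi_i^\top(w_i-w)\ge\mathcal L_i(w_i)+|\delta_i|.$$

Since $\|\delta_i\xi_i\|^2\le|\delta_i|$, it follows that

$$\|w_{i+1}-w\|^2\le\|w_i-w\|^2-\mathcal L_i(w_i).$$

Hence $\sum_{i\le Q}\mathcal L_i(w_i)\le100p$. Each $w_i$ is independent of example $i$. By convexity, the average of $w_1,\dots,w_Q$ has expected SPO+ loss, and therefore regret, at most $100p/Q$. □

### B.2 A Hard Pair of Distributions

The use of minimax to obtain hard distributions follows Drucker (2015).

**Lemma B.1.** *There is an absolute constant $K$ with the following property. If $N\ge\max\{s,2\}$ and $N^K\le M$, there are distributions $D_0$ on $\mathsf{No}$ and $D_1$ on $\mathsf{Yes}$ such that*

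$$\mathbb E_{D_0}\min\{\alpha,\beta\}-\mathbb E_{D_1}\min\{\alpha,\beta\}\le2\beta/N^2 \tag{10}$$

*for every $\beta\ge0$ and every acceptance probability $\alpha(\cdot)$ of an oracle-free randomized circuit of size at most $N^4$.*

*Proof.* Put $\gamma=N^{-2}$. The circuits supplied by Fact A.1 have size at most $N^{K'}$ for an absolute constant $K'$. Consider the following finite zero-sum game. One player selects $(\phi,\phi')\in\mathsf{No}\times\mathsf{Yes}$. The other selects a nondeterministic circuit $g$ of size at most $N^{K'}$ and receives $g(\phi)-g(\phi')$.

Suppose the value exceeds $\gamma$. Then some mixture $\bar g$ of circuits satisfies $\min_{\mathsf{No}}\bar g-\max_{\mathsf{Yes}}\bar g>\gamma$. By Hoeffding's inequality and a union bound, some average of $O(s/\gamma^2)$ circuits is within $\gamma/3$ of $\bar g$ on all inputs. Thresholding this average separates $\mathsf{No}$ from $\mathsf{Yes}$. A threshold is monotone, so the result is a nondeterministic circuit of size $O(N^{K'+5})$. For large enough $K$, this is less than $M$, a contradiction.

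The value is therefore at most $\gamma$. Let $D_0,D_1$ be the marginals of an optimal strategy for the first player. For every $u>0$, applying this strategy to the circuit of Fact A.1 gives

$$D_0(\alpha\ge u)\le D_1(\alpha>(1-\gamma)u)+\gamma.$$

Integrating over $u\in(0,\beta)$ yields

$$\mathbb E_{D_0}\min\{\alpha,\beta\}\le\mathbb E_{D_1}\min\{\alpha/(1-\gamma),\beta\}+\gamma\beta.$$

Finally, $\min\{\alpha/(1-\gamma),\beta\}\le\min\{\alpha,\beta\}+\gamma\beta$ pointwise. □

### B.3 Influence Is Bounded by Information

Let $N=2^h$ be sufficiently large and satisfy the conditions of Lemma B.1. Consider a randomized oracle circuit of size at most $N$, with $n$ inputs in $\{0,1\}^s$ and one output bit. Its *transcript* $\Pi$ lists all oracle queries and the output.

Let $F(\theta)$ be the probability that it outputs $1$ when its inputs are independent with laws $D_{\theta_1},\dots,D_{\theta_n}$. This function is affine in each coordinate.

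We generate the inputs through pools. Independently draw $S_{ik}\sim D_{\theta_i}$ for $i\in[n]$ and $k\in[N]$, and uniform indices $J_i\in[N]$. Input $i$ is $S_{iJ_i}$. This leaves the input law unchanged.

Hard-wiring a transcript, as we do below, is the device of Fortnow & Santhanam (2011) and Dell & van Melkebeek (2014). Separating identified from unidentified coordinates is in the spirit of communication lifting (Göös et al., 2016).

**Lemma B.2.** *For every $\theta\in[0,1/2]^n$ and every $i$,*

$$|\partial_iF(\theta)|\le\frac4h\,I(J_i;\Pi\mid S)+\frac4{\sqrt N}. \tag{11}$$

*Proof.* Fix $i$. Given the pools, let $\alpha_\tau(\phi)$ be the probability of transcript $\tau$ when input $i$ is replaced by $\phi$. This probability is over the other indices and the circuit's random bits. Put

$$\beta_\tau=\sum_{k=2}^N\alpha_\tau(S_{ik}).$$

Then $\sum_\tau\alpha_\tau(\phi)=1$ and $\sum_\tau\beta_\tau=N-1$. Neither the function $\alpha_\tau$ nor the number $\beta_\tau$ depends on $S_{i1}$.

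*Removing the oracle.* Fix the pools and $\tau$. Replace each oracle gate by its answer to the query recorded in $\tau$. Accept if all computed queries and the output agree with $\tau$. By induction along the gates, this test accepts exactly when the true transcript is $\tau$. Selecting the other inputs from hard-wired pools takes size $O(nsN)=O(N^2)$. Thus $\alpha_\tau$ is the acceptance probability of an oracle-free circuit of size at most $N^4$.

*Truncation.* We have

$$\min\{\alpha,\beta\}\le\alpha\le\min\{\alpha,\beta\}+\alpha\mathbf 1\{\alpha>\beta\}.$$

Lemma B.1 therefore gives

$$\mathbb E_{D_0}\alpha_\tau-\mathbb E_{D_1}\alpha_\tau\le\frac{2\beta_\tau}{N^2}+\mathbb E_{D_0}\big[\alpha_\tau\mathbf 1\{\alpha_\tau>\beta_\tau\}\big].$$

Sum over transcripts with output $1$ and average over the pools. The left side becomes $-\partial_iF$. Summing instead over transcripts with output $0$ gives $+\partial_iF$. Hence

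$$|\partial_iF|\le\frac2N+e,\qquad e=\mathbb E_S\,\mathbb E_{\phi\sim D_0}\sum_\tau\alpha_\tau(\phi)\mathbf 1\{\alpha_\tau(\phi)>\beta_\tau\}. \tag{12}$$

*Identification.* At most one index $k$ satisfies

$$\alpha_\Pi(S_{ik})>\sum_{k'\ne k}\alpha_\Pi(S_{ik'}).$$

Let $\widehat J$ be that index, or $0$ if there is none. It is a function of $(\Pi,S)$. By symmetry of the pool, we may condition on $J_i=1$, so

$$\Pr(\widehat J=J_i)=\mathbb E_S\sum_\tau\alpha_\tau(S_{i1})\mathbf 1\{\alpha_\tau(S_{i1})>\beta_\tau\}\ge(1-\theta_i)e\ge e/2. \tag{13}$$

The first inequality holds because $S_{i1}$ is independent of the other pool entries and its law dominates $(1-\theta_i)D_0$.

*Information.* Apply the variational inequality

$$\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log_2\mathbb E_{P'}2^f$$

to $f=(h/2)\mathbf 1\{\widehat J=J_i\}$. Here $P$ is the joint law of $J_i$ and $(\Pi,S)$, and $P'$ is the product of these two marginals. Since $J_i$ is independent of $S$, the divergence equals $I(J_i;\Pi\mid S)$. Under $P'$, the guess is correct with probability at most $1/N$. Therefore

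$$\frac h2\Pr(\widehat J=J_i)\le I(J_i;\Pi\mid S)+\log_2(1+N^{-1/2}).$$

For $h\ge4$, this gives $\Pr(\widehat J=J_i)\le(2/h)I(J_i;\Pi\mid S)+N^{-1/2}$. Combining it with Equations (12) and (13) proves the lemma. □

### B.4 Proof of Theorem 2

Round $\ell$ down to a power of four. This reduces the right side of Equation (5) by at most a factor of two.

Let $N=2^h$ be the largest power of two with $N^K\le M$. For small enough $c_0$, the assumption $\max\{T,L,s\}\le M^{c_0}$ makes $N$ exceed any prescribed polynomial in $T,L,s$. It also gives $h\ge(\log_2M)/(2K)$ and $4n\le\sqrt N$. Use the distributions of Lemma B.1 to define $\mathbb P_w$.

#### B.4.1 The laws are separable and noiseless

Let $\|w\|^2\le100p$. For $z\in\mathcal Z$, write $\Delta=a(\phi)^\top z-t(\phi)$, a nonnegative integer.

If $z_1=\sigma$, both $C^\top(z-Z^\star)$ and the left side of Equation (3) equal $B\Delta\ge0$. If $z_1\ne\sigma$, then $z_1-Z_1^\star=-Y$, and

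$$C^\top(z-Z^\star)=B\Delta+1,\qquad(2\hat c_w-C)^\top(z-Z^\star)=B\Delta-1+2Yw^\top\xi. \tag{14}$$

Thus $Z^\star$ is optimal, and choosing the wrong side costs at least $1$.

If the other side is available, then $Yw^\top\xi>1$ almost surely. If it is not, then $\Delta\ge1$, and $B\ge2+2\|w\|$. In both cases the second expression in Equation (14) is at least $1$. This proves separability.

Finally, $X$ determines the minimum nominal cost on each side. If these differ, $\sigma$ is the cheaper side. If they agree, $Y=\operatorname{sign}(w^\top\xi)$. Hence $C$ is a function of $X$.

#### B.4.2 From regret to influence

Let $\operatorname{err}(w)$ be the probability under $\mathbb P_w$ that both sides of the test example are available and the learner selects the wrong one. Then $\mathcal E\ge\operatorname{err}(w)$ and $\operatorname{err}(w)\le\varepsilon/2$.

Draw $w$ from the standard Gaussian law on $\mathbb R^p$. The part of the training set

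$$V=(\xi_i,\sigma_i,\phi_{i,\sigma_i})_{i\le n}$$

is independent of $w$. Given $(w,V)$, the remaining instances $\phi_{i,1-\sigma_i}$ are independent with laws $D_{\theta_i(w)}$, where

$$\theta_i(w)=\varepsilon\,\psi(Y_iw^\top\xi_i)\in[0,1/2].$$

Independently of $(w,V)$, form a context $x$ from a fresh feature vector $\xi$ and two independent draws from $D_1$.

Hard-wire $V$ and $x$ into the learner, attach the circuits that generate the training examples, and retain only the output $\widehat z_1$. The result is an oracle circuit whose inputs are the $n$ remaining instances. Its size is $\operatorname{poly}(T,L,s)\le N$, so Lemma B.2 applies to its output probability $F_{V,x}$.

Write $g=w^\top\xi$ and $F=F_{V,x}(\theta(w))$. Summing over the two values of the test side gives

$$\operatorname{err}(w)=\frac\varepsilon2\,\mathbb E_{V,x}\big[\psi(g)(1-F)+\psi(-g)F\big].$$

Since $\|\xi\|=1$, the variable $g$ is standard Gaussian. With $\chi(u)=\psi(u)-\psi(-u)$, we obtain

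$$\mathbb E\operatorname{err}(w)=\frac\varepsilon2\big(\lambda-\mathbb E[\chi(g)F]\big),\qquad\lambda=\int_1^2\Pr(g>u)\,du>0.06. \tag{15}$$

The numerical bound follows from convexity of the Gaussian tail on $[1,2]$ and $\Pr(g>1.5)>0.06$.

Condition on $V$, $x$ and $w^\perp=w-g\xi$, all of which are jointly independent of $g$. The function $f(u)=F_{V,x}(\theta(w^\perp+u\xi))$ is bounded and Lipschitz. Let $\varphi$ be the standard Gaussian density. Since $\chi$ is odd and $0\le\chi(v)\le v$ for $v\ge0$,

$$0\le\int_u^\infty\chi(v)\varphi(v)\,dv=\int_{|u|}^\infty\chi(v)\varphi(v)\,dv\le\varphi(u).$$

Integration by parts now gives $\mathbb E[\chi(g)f(g)]\le\mathbb E|f'(g)|$.

Let $j$ be the block of $\xi$, let $\mathcal I_j$ index the training examples in that block, and put $\rho=\max_{i\le n}|\xi_i^\top\xi|$. Features in other blocks are orthogonal to $\xi$, and $\psi$ is $1$-Lipschitz. By the chain rule,

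$$\mathbb E[\chi(g)F]\le\varepsilon\,\mathbb E\Big[\rho\sum_{i\in\mathcal I_j}|\partial_iF_{V,x}(\theta(w))|\Big]. \tag{16}$$

#### B.4.3 Sharing the training calls among blocks

Fix $(w,V,x)$ and introduce the pools of Appendix B.3. Let $\Pi_{\mathrm{tr}}$ be the $Qb$ bits of training queries. For each block $k$, define

$$H_k=I(J_{\mathcal I_k};\Pi_{\mathrm{tr}}\mid S).$$

These numbers depend on $(w,V)$ but not on $x$. The indices are independent given $S$, and the rest of the transcript has $qb+1$ bits. The chain rule for information therefore gives

$$\sum_{k=1}^rH_k\le Qb,\qquad\sum_{i\in\mathcal I_j}I(J_i;\Pi\mid S)\le I(J_{\mathcal I_j};\Pi\mid S)\le H_j+qb+1.$$

By Lemma B.2 and $4n\le\sqrt N$,

$$\sum_{i\in\mathcal I_j}|\partial_iF_{V,x}(\theta(w))|\le\frac4h(H_j+qb+1)+1. \tag{17}$$

Given $(w,V,j)$, each $\xi_i^\top\xi$ is centered and sub-Gaussian with variance proxy $1/\ell$. The standard maximal inequality yields

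$$\mathbb E[\rho\mid w,V,j]\le\bar\rho:=\min\big\{1,\sqrt{2\ln(2n)/\ell}\big\}.$$

The right side of Equation (17) depends only on $(w,V,j)$. The block $j$ is uniform and independent of $(w,V)$, so $\mathbb EH_j\le Qb/r\le2Qb\ell/p$. Since $b/h\le2K\kappa$ and $q\ge1$, Equations (15)–(17) give

$$\mathbb E\operatorname{err}(w)\ge\frac\varepsilon2(\lambda-\varepsilon\Gamma),\qquad\Gamma=K_1\,\kappa\,\bar\rho\,(q+Q\ell/p), \tag{18}$$

for an absolute constant $K_1$.

Choose $\varepsilon=\min\{1/2,\ 0.03/\Gamma\}$. By Markov's inequality, $\Pr(\|w\|^2>100p)\le0.01$. Using $\operatorname{err}(w)\le\varepsilon/2$,

$$\mathbb E\big[\operatorname{err}(w)\mathbf 1\{\|w\|^2\le100p\}\big]\ge\frac\varepsilon2(0.06-0.03-0.01)=0.01\,\varepsilon.$$

Some $w$ with $\|w\|^2\le100p$ therefore has $\mathcal E\ge0.01\,\varepsilon$. This proves Equation (5). □

For comparison, the policy $z^\star(a)$ ignores the data and has average regret exactly $\varepsilon\lambda/2$. When $\Gamma\to0$, Equation (18) shows that no learner improves on this by more than a vanishing fraction.

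### B.5 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* For the encoding of Section 4.1, $M$ is the nondeterministic circuit complexity of unsatisfiability. The quantities $T$ and $L$ are polynomial in $s$, and $\ln(2n)=O(\log d)$.

For part (a), $M$ is not polynomially bounded. Hence $\max\{T,L,s\}\le M^{c_0}$ for infinitely many $s$, also after the overhead of Fact A.2. That fact gives $\kappa=O(d^4)$, so $\kappa^2\ln(2n)\le d^9$ for large $s$. With polylogarithmic precision, $\kappa\le d\operatorname{polylog}d$, and the same quantity is at most $d^3$. Equation (7) applies in both cases.

For part (b), Hypothesis E gives $\log_2M\ge\delta s/\log s$ for infinitely many $s$. The size condition holds for all large such $s$. Since $b\le d\operatorname{polylog}d$ and $d=s\operatorname{polylog}s$, we have $\kappa\le\operatorname{polylog}d$. Equations (6) and (7) give the two claims. □

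*Proof of Corollary 5.* Since $\kappa\le b$, the learner violates Equation (7). The size condition of Theorem 2 must therefore fail, so

$$M<\max\{T,L,s\}^{1/c_0}=\operatorname{poly}(T,\log G).$$

Take a nondeterministic circuit of size $M$ that accepts $\mathsf{No}$ and rejects $\mathsf{Yes}$. On input $(g,k)$, require it to accept $(g,k')$ for every integer $k'$ from $-Gm$ to $k$. If the optimal value exceeds $k$, all these instances belong to $\mathsf{No}$ and are accepted. Otherwise, one of these $k'$ equals the optimal value, and that instance belongs to $\mathsf{Yes}$ and is rejected. The conjunction has size $\operatorname{poly}(T,G)$. □
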